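# A Short Proof of Convergence for Policy Evaluation in Learning Classifier Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Drugowitsch and Barry showed that policy evaluation with a Learning Classifier System converges if each classifier has a constant mixing weight on the states it matches. Their argument bounds the transition matrix, the classifiers' projections and the mixing step separately, and then applies the Contraction Mapping Theorem. We prove the same theorem, under the same assumptions, from the normal equation of least squares and a single application of the Cauchy–Schwarz inequality. The idea is to measure the error on state-classifier pairs, before the classifiers are mixed. The constancy of the weights enters at exactly one step, and a two-state example shows that it cannot be dropped.

## 1 Introduction

Accuracy-based Learning Classifier Systems (LCS), such as XCS [8], represent a value function by a population of local models. Each model is fitted independently on its own set of states, and predictions are averaged where these sets overlap. The overall approximation is in general not an orthogonal projection, so the convergence theory of Tsitsiklis and Van Roy [7] for a single linear model does not directly apply.

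The main theorem of Drugowitsch and Barry [3, Th. 4.6] guarantees convergence for overlapping classifiers, provided that each has the same mixing weight in all states that it matches. Their proof composes three non-expansions in the steady-state norm. Drugowitsch's later monograph [2, Ch. 9] also approaches stability through non-expansion of the approximation operator, and we know of no other proof of the theorem. In this paper we show that none of the three estimates is needed. If one records the error of each classifier, rather than that of their mixture, then the mean squared error is exactly the discount factor times the expected product of two successive errors. Convergence follows immediately.

The devices that we combine have precedents. Reading mixing weights as the probabilities of a random assignment is the viewpoint of soft state aggregation, due to Singh, Jaakkola and Jordan [5]. Keeping several projections apart instead of averaging them resembles Pierra's product-space formulation [4]. Applying the Cauchy–Schwarz inequality across one stationary transition is familiar for a single linear model, and is used by Bhandari, Russo and Singal [1], building on [7]. Our contribution is to do this on state-classifier pairs, where one inequality accounts for transition, projection and mixing together.

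Section 2 fixes the notation. Section 3 gives the proof, compares it with the original one, and examines state-dependent mixing weights.

## 2 The Policy Evaluation Framework

The notation and standing assumptions are those of [3].

### 2.1 Problem Formulation

A fixed policy $\mu$ induces a Markov Chain on $S=\{1,\dots,N\}$ with transition matrix $P^\mu=(p^\mu_{ij})$ and expected reward vector $r^\mu\in\mathbb R^N$. Its steady-state distribution $\pi$ satisfies

$$\pi(j)=\sum_{i\in S}\pi(i)p^\mu_{ij}>0,\qquad j\in S. \tag{1}$$

We put $D=\operatorname{diag}(\pi(1),\dots,\pi(N))$ and $\|V\|_D^2=V'DV$, where the prime denotes transposition. For a discount factor $0\le\gamma<1$, the Dynamic Programming update is $T_\mu V=r^\mu+\gamma P^\mu V$.

### 2.2 LCS Approximation Architecture

Let $\Phi$ be the $N\times L$ feature matrix. Classifier $k\in\{1,\dots,K\}$ matches a set $S_k\subseteq S$, whose diagonal indicator matrix is $I_{S_k}$. With $D_k=I_{S_k}D$, its least-squares fit is given by

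$$\Pi_{D_k}=\Phi(\Phi'D_k\Phi)^{-1}\Phi'D_k .$$

Multiplying out shows that $\Pi_{D_k}'D_k\Pi_{D_k}=\Pi_{D_k}'D_k$. This gives the normal equation in the form

$$U'D_kU=U'D_kV\qquad\text{whenever } U=\Pi_{D_k}V, \tag{2}$$

which is the only property of the matrix $\Pi_{D_k}$ that we use. If $\Phi'D_k\Phi$ is singular, its inverse may be read as the Moore–Penrose inverse, and Eq. (2) still holds.

The classifiers are combined by time-invariant diagonal mixing matrices $\Psi_k$, with diagonal entries $\Psi_k(i)\ge0$ and $\sum_k\Psi_k=I$. LCS policy evaluation is the iteration

$$\tilde V_{t+1}=\sum_{k=1}^K\Psi_k\Pi_{D_k}T_\mu\tilde V_t=A\tilde V_t+b, \tag{3}$$

where

$$A=\gamma\sum_{k=1}^K\Psi_k\Pi_{D_k}P^\mu,\qquad b=\sum_{k=1}^K\Psi_k\Pi_{D_k}r^\mu .$$

## 3 Convergence Investigations

### 3.1 Constant Mixing Weights

We can now state and prove the theorem of Drugowitsch and Barry [3, Th. 4.6]. The case $K=1$ is their Theorem 4.5.

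**Theorem 3.1.** *Suppose that $\Psi_k=\psi_kI_{S_k}$ for constants $0\le\psi_k\le1$, and that $\sum_k\Psi_k=I$. Then $I-A$ is invertible, and from every $\tilde V_0\in\mathbb R^N$ the iteration (3) converges to its unique fixed point*

$$\tilde V^\mu=\left(I-\gamma\sum_{k=1}^K\Psi_k\Pi_{D_k}P^\mu\right)^{-1}\sum_{k=1}^K\Psi_k\Pi_{D_k}r^\mu .$$

*Proof.* It suffices to show that $V_t=A^tV_0\to0$ for every $V_0\in\mathbb R^N$. Indeed, $AV=V$ then forces $V=0$, so $\tilde V^\mu=(I-A)^{-1}b$ exists and is the only fixed point, and $\tilde V_t-\tilde V^\mu=A^t(\tilde V_0-\tilde V^\mu)\to0$.

For $t\ge1$ put $U_{k,t}=\gamma\Pi_{D_k}P^\mu V_{t-1}$, so that $V_t=\sum_l\Psi_lU_{l,t}$. Draw a transition $i\to j$, a classifier $k$ at $i$ and a classifier $l$ at $j$, with joint probability

$$\pi(i)\,\Psi_k(i)\,p^\mu_{ij}\,\Psi_l(j)=(D\Psi_kP^\mu\Psi_l)_{ij}.$$

The pair $(i,k)$ has probability $\pi(i)\Psi_k(i)$, and by Eq. (1) the pair $(j,l)$ has the same distribution. We can therefore define $s_t\ge0$ by

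$$s_t^2=\mathbb E\left(U_{k,t}(i)^2\right)=\mathbb E\left(U_{l,t}(j)^2\right).$$

Since $D\Psi_k=\psi_kD_k$, Eq. (2) holds with the weight $D\Psi_k$ on both sides. Together with the Cauchy–Schwarz inequality, this gives

$$
\begin{aligned}
s_{t+1}^2&=\sum_kU_{k,t+1}'D\Psi_kU_{k,t+1}
=\gamma\sum_{k,l}U_{k,t+1}'D\Psi_kP^\mu\Psi_lU_{l,t}\\
&=\gamma\,\mathbb E\left(U_{k,t+1}(i)\,U_{l,t}(j)\right)\le\gamma\,s_{t+1}s_t .
\end{aligned} \tag{4}
$$

Hence $s_{t+1}\le\gamma s_t$, and $s_t\to0$. As $\pi(i)>0$, it follows that $U_{k,t}(i)\to0$ whenever $\Psi_k(i)>0$, and so $V_t\to0$. □

### 3.2 Relation to the Contraction Argument

The proof in [3] has four components:

1. non-expansion of $P^\mu$, quoted from the literature, and the resulting contraction of $T_\mu$ (Lemmas 4.1 and 4.2 there);
2. non-expansion of each classifier's projection (Lemma 4.3);
3. non-expansion of the mixture, by Jensen's inequality and a rearrangement of sums;
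4. the Contraction Mapping Theorem (Theorem 4.4).

The proof above neither uses nor re-derives any of these. It bounds no operator separately, and its only estimate is the last step of Eq. (4).

It also avoids a slip in the second component. The bound $\|\Pi_{D_k}V\|_D\le\|V\|_{D_k}$ and the identity $I_{S_k}\Pi_{D_k}=\Pi_{D_k}$, both used in [3], can fail because a classifier's fit need not vanish outside $S_k$. For example, with $\pi=(\frac12,\frac12)$, $\Phi=(1,1)'$, $S_k=\{1\}$ and $V=(1,0)'$ we get $\Pi_{D_k}V=(1,1)'$. The original argument is repaired by retaining the factor $I_{S_k}$ and using $\|\Pi_{D_k}V\|_{D_k}\le\|V\|_{D_k}$, after which it still has the four components listed.

That argument also yields contraction in $\|\cdot\|_D$. This is not part of the theorem, but we can recover it in two lines.

**Corollary 3.2.** *Under the assumptions of Theorem 3.1, $\|AV\|_D\le\gamma\|V\|_D$ for all $V\in\mathbb R^N$. In particular,*

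$$\|\tilde V_t-\tilde V^\mu\|_D\le\gamma^t\|\tilde V_0-\tilde V^\mu\|_D .$$

*Proof.* Take $V_0=V$ in the previous proof. Using Eq. (2) in the first line and $V_1=\sum_k\Psi_kU_{k,1}$ in the second, the Cauchy–Schwarz inequality gives

$$
\begin{aligned}
s_1^2&=\gamma\,\mathbb E\left(U_{k,1}(i)V_0(j)\right)\le\gamma s_1\|V_0\|_D,\\
\|V_1\|_D^2&=\mathbb E\left(U_{k,1}(i)V_1(i)\right)\le s_1\|V_1\|_D .
\end{aligned}
$$

Thus $\|V_1\|_D\le s_1\le\gamma\|V_0\|_D$. □

### 3.3 State-Dependent Mixing Weights

We used the constancy of the weights only to know that the weighting $D_k$, with which classifier $k$ is fitted, is proportional to the weighting $D\Psi_k$, with which it is sampled. If each classifier is instead fitted with $D\Psi_k$, the same proof gives convergence for arbitrary time-invariant mixing weights.

For the unmodified iteration (3), convergence under arbitrary fixed weights is left open in [3, Sec. 4.4.6]. The following example shows that it can fail. It borrows the features of the divergence example of Tsitsiklis and Van Roy [6], but here the states are sampled from the steady-state distribution.

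Let

$$P^\mu=\begin{pmatrix}\frac12&\frac12\\[2pt] \frac12&\frac12\end{pmatrix},\qquad r^\mu=\begin{pmatrix}1\\1\end{pmatrix},\qquad \Phi=\begin{pmatrix}1\\2\end{pmatrix},$$

so that $\pi=(\frac12,\frac12)$. Take $S_1=\{1,2\}$ and $S_2=\{1\}$, with $\Psi_1=\operatorname{diag}(\frac14,1)$ and $\Psi_2=\operatorname{diag}(\frac34,0)$. These weights result from normalising fixed accuracies in the ratio $1:3$ over the matching classifiers, as in [3, Eq. (11)].

If $m_t$ is the mean of the two entries of $\tilde V_t$, then $T_\mu\tilde V_t=(1+\gamma m_t)(1,1)'$. The two classifiers fit $(1,1)'$ by $(\frac35,\frac65)'$ and $(1,2)'$ respectively, and the mixture of these is $(\frac9{10},\frac65)'$. Therefore

$$m_{t+1}=\tfrac{21}{20}(1+\gamma m_t).$$

For $\frac{20}{21}\le\gamma<1$ and $\tilde V_0=0$ we obtain $m_t\ge\frac{21}{20}t$, so the iteration diverges.

## 4 Summary and Conclusion

We have proved the convergence theorem of Drugowitsch and Barry in full, using one least-squares identity and one application of the Cauchy–Schwarz inequality. The simplification comes from treating the choice of classifier as part of the random transition, whose two ends then have the same distribution. The proof isolates the purpose of constant mixing weights, which is to make each classifier's fitting distribution agree with the distribution under which it is used. Without that agreement, policy evaluation can diverge with two states, two classifiers and one feature.

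As in [3], the theorem concerns the model-based iteration with a fixed population and fixed mixing weights. Sampled updates, changing weights and classifier replacement require separate arguments.
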